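# Conditional estimation for functional Markov chains with random coefficients and dependent scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y_i=A_iT_i(Y_{i-1})+B_i$ be a stationary chain in a Hilbert space. The random operator $A_i$ is bounded in mean square given $T_i$, the map $T_i$ applies random 1-Lipschitz functions to the coordinates in an unknown orthonormal basis, and $B_i$ is square integrable. The triples are i.i.d., with an otherwise arbitrary law. Suppose that the $s$th coordinate of $Y_i$ has second moment $O(s^{-\alpha})$, $\alpha>1$. We find, up to logarithmic factors, the minimax rates for predicting a given bounded Lipschitz functional of the next curve, in the worst case over the functional. The integrated squared error for its conditional distribution function is of order $n^{-\min\{1/2,(\alpha-1)/4\}}$. The squared error for its conditional mean is of order $n^{-\min\{1/2,(\alpha-1)/(\alpha+1)\}}$. The estimators need no independence between scores, no mixing, no eigenvalue gaps and no knowledge of $\alpha$, and the effect of misspecification is bounded. For $\alpha<3$, the lower bounds come from a secret sharing scheme built into the random operator. The estimators are explicit but not computationally efficient.

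Keywords: functional time series, random coefficients, transition distribution, minimax rate, sequential prediction.

AMS subject classifications: primary: 62G20, 62M05; secondary: 62M20, 62R10.

## 1. Introduction

A forecast of tomorrow's electricity load curve is most useful when it comes with probabilities, say for the total load or for the excess over capacity. These are hard to estimate because the conditioning variable is infinite dimensional. If the conditional law is only assumed to vary smoothly with the covariate, and the covariance eigenvalues decay polynomially, the best rates are typically powers of $1/\log n$ (Mas, 2012; Chagny and Roche, 2014).

Faster rates are known when the dynamics are a fixed map plus noise. Mas and Roche (2026) obtain minimax rates for the conditional mean in the linear autoregression of Bosq (2000), and Suzuki and Terada (2026) treat nonlinear autoregressions under mixing. For conditional distributions, Hörmann, Kuenzer and Rice (2022) prove consistency in the linear model with a fixed operator and independent additive errors.

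Battey and Sancetta (2013) sought a middle course. Their motivating model is the recursion

$$Y_i=A_iY_{i-1}+B_i,\tag{1.1}$$

with i.i.d. *random* operators $A_i$, in which the spread and shape of the forecast can depend on the last curve. To make estimation feasible, they assume that the Karhunen–Loève scores are independent scalar Markov chains, and estimate each chain by nearest neighbours. They obtain a rate for each fixed score, and consistency for conditional expectations of bounded Lipschitz functions of $Y_i(v)$. They acknowledge that they cannot quantify the bias when the independence assumption fails.

It is natural to suspect that some such assumption is unavoidable, since the unknown in (1.1) is a probability measure on a space of operators. Even with a scalar response and $p$ regressors, recovering the law of random coefficients is an ill-posed problem (Beran and Hall, 1992; Hoderlein, Klemelä and Mammen, 2010). The bound of Jiang and Guntuboyina (2021) for the predictive density, under known Gaussian noise, is of order $(\log n)^{p+1}/n$ and says nothing when $p=\infty$.

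We show that independence can be dropped, and we determine what is then achievable. Our model contains (1.1), and also score-by-score chains with Lipschitz updates, under second moment conditions. There are three contributions.

First, if the eigenvalues are $O(s^{-\alpha})$ with $\alpha>1$, any given bounded Lipschitz functional of the next curve can be predicted at a polynomial rate. The risk bound holds for every stationary process with this decay, with an extra term that measures its distance from the model.

Second, the exponents are optimal in the worst case over the functional, for the conditional distribution and for the conditional mean. Both equal $1/2$ when $\alpha\ge3$, which covers the decay used by Battey and Sancetta. They differ when $\alpha<3$. The lower bounds hold already for one-dependent solutions of (1.1).

Third, for a bounded Lipschitz function of a linear functional in (1.1), the optimal exponent for the conditional distribution is $1/2$, whatever $\alpha$ is. This requires only second moments of the curves and of the coefficients of that functional.

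To our knowledge, no polynomial rate was previously available for conditional distributions in (1.1) with an unrestricted coefficient law.

The upper bounds rest on viewing the transition law as an average of point predictions. Averaging costs little, as is known from Barron (1993) and, in sequential form, from Rakhlin, Sridharan and Tewari (2015). We use chained experts (Gaillard and Gerchinovitz, 2015), the update of Cesa-Bianchi, Mansour and Stoltz (2007), chained priors (Audibert and Bousquet, 2007) and multilevel sampling of convex hulls (Carl, Kyrezi and Pajor, 1999). Eigenfunction estimation is replaced by a short list of past curves, in the spirit of the dictionaries of Engel, Mannor and Meir (2004).

The difficulty in the lower bounds is that each observation is a whole curve, which may reveal far more about the operator than the functional does. We prevent this with secret sharing, in the manner of the private computation protocols of Feige, Kilian and Naor (1994). Encoding labels in a Lipschitz function of a linear map also appears in Magen and Shamir (2023).

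Section 2 sets out the problem. Section 3 gives the estimators and their risk, and Section 4 the lower bounds. Section 5 comments on the conditions and results. Proofs are in Section 6.

## 2. Background

Let $(Y_i)_{i\in\mathbb Z}$ be strictly stationary, with values in an infinite dimensional real separable Hilbert space $\mathcal H$. Put $\mathcal F_i=\sigma(Y_j:j\le i)$. Let $\mathcal G$ be the set of 1-Lipschitz functions from $\mathcal H$ to $[0,1]$. For a given $G\in\mathcal G$, the targets are

$$F_i^*(y)=\Pr(G(Y_i)\le y\mid\mathcal F_{i-1}),\qquad m_i^*=\mathbb E(G(Y_i)\mid\mathcal F_{i-1}).$$

Estimators based on $Y_1,\dots,Y_n$, with $n\ge3$, are judged by

$$R_n(\hat F)=\mathbb E\int_0^1\{\hat F(y)-F^*_{n+1}(y)\}^2dy,\qquad R_n'(\hat m)=\mathbb E(\hat m-m^*_{n+1})^2 .$$

The first risk is the excess continuous ranked probability score (see Pic et al., 2023). It also bounds the mean squared error of $\int g\,d\hat F$, simultaneously for all 1-Lipschitz $g$.

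We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $\mathcal H$, and add the subscript 2 for $L_2[0,1]$. Let $J_u(y)=\mathbb 1\{u\le y\}$ and $\ell_t(F)=\|J_{G(Y_t)}-F\|_2^2$. Let $\mathcal C$ be the closed convex subset of $L_2[0,1]$ formed by the distribution functions of laws on $[0,1]$. The symbol $\lesssim$ hides constants that depend only on $\alpha$ and $L$ below.

## 3. Conditional estimation

**Condition 1.** *There are $\alpha>1$, $L\ge1$ and an orthonormal basis $(\varphi_s)_{s\ge1}$ such that $\mathbb E\langle Y_0,\varphi_s\rangle^2\le Ls^{-\alpha}$ for all $s$.*

**Condition 2.** *The random map $\Phi$ has the form*

$$\Phi(x)=A\,T(x)+B,\qquad T(x)=\sum_sT_s(\langle x,\varphi_s\rangle)\varphi_s .$$

*The $T_s$ are random 1-Lipschitz functions with $T_s(0)=0$. The random bounded operator $A$ satisfies $\mathbb E(\|Ax\|^2\mid T)\le L\|x\|^2$ for all $x$, and $\mathbb E\|B\|^2\le L$.*

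The joint law of $(A,B,T_1,T_2,\dots)$ is otherwise unrestricted. Let $P_\Phi(x,\cdot)$ be the law of $\Phi(x)$. Let $\mathcal M(\alpha,L)$ be the class of stationary Markov chains that satisfy Condition 1 and have such a transition kernel. For a general stationary process, misspecification is measured by

$$b(\Phi)=\mathbb E\sup_{G'\in\mathcal G}\Big|\int G'(y)\Pr(Y_1\in dy\mid\mathcal F_0)-\int G'(y)P_\Phi(Y_0,dy)\Big|.$$

### 3.1. Summary of the estimation procedure

We first construct sequential forecasts of $G(Y_t)$ from $Y_0,\dots,Y_{t-1}$, for $t\le n$. Let $d_k=2^{k-1}$, and let $K$ be the largest $k$ with $d_k\le\sqrt n$.

**Step 1. Point predictors.** Fix $k\le K$ and write $d=d_k$. Define the grids

$$\Lambda=\{j/n^2:j\in\mathbb Z,\ |j|\le n^3\},\qquad \mathcal Z=\big(\{0\}\cup\{\pm n^{-1}(1+1/d)^j:j\ge0\}\big)\cap[-2n,2n].$$

Let $Q$ round towards zero onto $\mathcal Z$. The set $\Theta_k$ consists of all $\theta=(S,U,M,\beta,\tau)$ such that

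- $S\subset\{0,\dots,n-1\}$ has at most $3d$ elements;
- $U,M\in\Lambda^{3d\times d}$ and $\beta\in\Lambda^{3d}$;
- $\tau_1,\dots,\tau_d$ are maps from $\mathcal Z$ to itself.

At time $t$, apply Gram–Schmidt to $(Y_j)_{j\in S,\,j<t}$ in time order, skipping dependent vectors, to obtain $u_1,u_2,\dots$. With sums over $j$ running over these vectors, set

$$z_s=\sum_jU_{js}\langle Y_{t-1},u_j\rangle,\qquad h_{k,t}(\theta)=G\Big(\sum_j\Big\{\beta_j+\sum_{s\le d}M_{js}\tau_s(Q(z_s))\Big\}u_j\Big).$$

Since $|\mathcal Z|\lesssim d\log n$,

$$\log|\Theta_k|\lesssim d_k^2\log^2n.\tag{3.1}$$

Let $\pi_k$ be uniform on $\Theta_k$. Let $\Theta_0$ be a single point, with $h_{0,t}=1$ and $d_0=1$.

**Step 2. Distribution forecasts.** Given rates $\eta_k>0$, define on $\Theta_k\times\Theta_{k-1}$

$$D_{k,t}=(J_{h_{k,t}}-J_{h_{k-1,t}})\,\mathbb 1\{\eta_k|h_{k,t}-h_{k-1,t}|\le1/2\}.$$

Start from $W_{k,0}=1$. At time $t$, let $p_{k,t}$ be the probability measure proportional to $W_{k,t-1}\cdot(\pi_k\otimes\pi_{k-1})$. The forecast $\hat F_t$ is the $L_2$ projection onto $\mathcal C$ of

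$$\tilde F_t=\sum_{k=1}^K\int D_{k,t}\,dp_{k,t}.$$

After observing $Y_t$, put $r_t=J_{G(Y_t)}-\hat F_t$ and $W_{k,t}=W_{k,t-1}(1+\eta_k\langle r_t,D_{k,t}\rangle_2)$.

**Step 3. Tuning.** Run Step 2 with $\eta_k=d_k^{(1+a)/2}n^{-1/2}\log n$, once for each $a\in\{3-j/\log n:j=0,1,\dots\}\cap(1,3]$. Combine these $N\le1+2\log n$ forecasts by exponential weighting under the loss $\ell_t$, at rate $(8\log N/n)^{1/2}$.

**Step 4. Mean forecasts.** For $\kappa\le K$, a *list of depth $\kappa$* consists of $4^{\kappa-k}$ pairs $(\theta_{k,j},\theta'_{k,j})\in\Theta_k\times\Theta_{k-1}$ for each $1\le k\le\kappa$. It predicts

$$1+\sum_{k=1}^\kappa4^{k-\kappa}\sum_j\{h_{k,t}(\theta_{k,j})-h_{k-1,t}(\theta'_{k,j})\},\tag{3.2}$$

clipped to $[0,1]$. Combine all lists by exponential weighting under squared loss, at rate $1/2$. The prior is uniform over depths, and uniform over lists of each depth.

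**Step 5. Averaging.** Write the forecast of Step 3 at time $t$ as $\mathsf F_t(Y_0,\dots,Y_{t-1})$. The estimator is

$$\bar F_n=\frac1n\sum_{t=1}^n\mathsf F_t(Y_{n-t+1},\dots,Y_n).$$

Define $\bar m_n$ from Step 4 in the same way.

These estimators depend only on $G$, $n$ and the data. Their rates are governed by

$$\gamma(\alpha)=\min\Big\{\frac12,\frac{\alpha-1}4\Big\},\qquad\gamma'(\alpha)=\min\Big\{\frac12,\frac{\alpha-1}{\alpha+1}\Big\}.$$

**Theorem 1.** *Let $(Y_i)$ be any stationary process satisfying Condition 1. For every $G\in\mathcal G$ and every $\Phi$ satisfying Condition 2,*

$$R_n(\bar F_n)\lesssim n^{-\gamma(\alpha)}\log^2n+b(\Phi)\log n,\qquad R_n'(\bar m_n)\lesssim n^{-\gamma'(\alpha)}\log^3n+b(\Phi).$$

*For chains in $\mathcal M(\alpha,L)$, the bounds hold with $b(\Phi)=0$.*

For linear functionals in (1.1), no decay is needed.

**Theorem 2.** *Let $G:\mathcal H\to[0,1]$ be measurable, and let $g:\mathbb R\to[0,1]$ be 1-Lipschitz. There is an estimator $\bar F_n^{\,\mathrm{lin}}$, depending only on $G$, $g$, $n$ and the data, with the following property. Let $(Y_i)$ be stationary with $\mathbb E\|Y_0\|^2\le L$. Let $(a,c)$ be any random element of $\mathcal H\times\mathbb R$ with $\mathbb E(\|a\|^2+c^2)\le L$, and let $F_x$ be the distribution function of $g(\langle a,x\rangle+c)$. Then, for an absolute constant $C$,*

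$$R_n(\bar F_n^{\,\mathrm{lin}})\le\mathbb E\|F_{Y_0}-F_1^*\|_2^2+C(1+L)\frac{\log n}{\sqrt n}.$$

**Remark 1.** Under (1.1), the first term vanishes for $G(y)=g(\langle\psi,y\rangle)$, on taking $(a,c)=(A^*\psi,\langle\psi,B\rangle)$. If $A$ has a kernel and point evaluation is measurable, it also vanishes for $G(y)=g(y(v))$, on taking $(a,c)=(A(v,\cdot),B(v))$.

The marginal forecasts can be assembled into one law on $\mathcal H$. Fix a sequence $(\psi_j)$ dense in the unit ball, and an increasing 1-Lipschitz bijection $g:\mathbb R\to(0,1)$. Let $F^j_P$ be the distribution function of $g(\langle\psi_j,\cdot\rangle)$ under $P$. Put $\Delta^2(P,P')=\sum_j2^{-j}\|F_P^j-F_{P'}^j\|_2^2$. Since characteristic functionals determine laws, $\Delta$ is a metric.

**Corollary 1.** *There is a random probability measure $\hat P_n$ on $\mathcal H$, based on $Y_1,\dots,Y_n$, such that $\mathbb E\Delta^2(\hat P_n,P_\Phi(Y_n,\cdot))\lesssim n^{-\gamma(\alpha)}\log^2n$ uniformly over $\mathcal M(\alpha,L)$.*

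## 4. Lower bounds

Let $\mathcal M_0(\alpha)\subset\mathcal M(\alpha,1)$ consist of the solutions of (1.1) with $A_iA_{i-1}=0$. These have the form $Y_i=B_i+A_iB_{i-1}$, and so are one-dependent.

**Theorem 3.** *For each $\alpha>1$ there is $c>0$ such that the following hold for all $n\ge3$. The infima are over all estimators based on $Y_1,\dots,Y_n$.*

*(i) There is $G\in\mathcal G$, not depending on $n$, with*

$$\inf_{\hat F}\sup_{\mathcal M_0(\alpha)}R_n(\hat F)\ge c\,n^{-\gamma(\alpha)}(\log n)^{-2-\alpha}.$$

*(ii) There is $G\in\mathcal G$, not depending on $n$, with*

$$\inf_{\hat m}\sup_{\mathcal M_0(\alpha)}R'_n(\hat m)\ge c\,n^{-\gamma'(\alpha)}(\log n)^{-2-\alpha}.$$

*(iii) For any unit vector $\psi$ and $G(y)=\min\{1,\langle\psi,y\rangle_+\}$,*

$$\inf_{\hat F}\sup_{\mathcal M_0(\alpha)}R_n(\hat F)\ge c\,n^{-1/2}(\log n)^{-2-\alpha},$$

*even if the supremum is restricted to $\|A\|\le1$.*

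The exponents in Theorems 1 and 2 are therefore optimal.

## 5. Remarks on conditions and results

*Condition 1*

The basis is unknown, and eigenvalues may be tied. For (1.1), any basis can be used, so the condition holds whenever the eigenvalues of $\mathbb E(Y_0\otimes Y_0)$ are $O(s^{-\alpha})$. Neither mixing nor ergodicity is assumed.

*Condition 2*

Taking $T$ to be the identity gives (1.1). An example is the squared functional ARCH process of Hörmann, Horváth and Reeder (2013). There $Ax=\epsilon^2\beta x$, for a fixed bounded operator $\beta$ and an innovation curve $\epsilon$. The requirement on $A$ holds if $\epsilon$ has bounded paths and $\sup_v\mathbb E\epsilon^4(v)<\infty$.

Next, suppose that the scores evolve as $Z_{i,s}=f_{i,s}(Z_{i-1,s})$. Let the maps be $\sqrt L$-Lipschitz, with $\sum_s\mathbb Ef_{i,s}(0)^2\le L$, and let the families $(f_{i,s})_s$ be i.i.d. in $i$. Then Condition 2 holds with $A=\sqrt L\,I$, whatever the dependence across $s$. The Hölder condition of Battey and Sancetta does not imply Lipschitz updates, so some of their chains are covered only through $b(\Phi)$.

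*Theorem 1*

The functional must be specified before the estimator is computed. Accuracy over all of $\mathcal G$ at once is a Wasserstein-type problem, where rates are logarithmic even for i.i.d. curves (Lei, 2020).

The procedure weights a very large number of predictors. It shows what is statistically possible and is not proposed as a practical algorithm.

*Theorem 3*

The threshold $\alpha=3$ has a simple origin. An operator on $d$ coordinates has $d^2$ entries, and the coordinates near the $d$th carry amplitude $d^{-(\alpha-1)/2}$. The product $d\cdot d^{-(\alpha-1)/2}$ is bounded exactly when $\alpha\ge3$.

We do not determine the exact logarithmic factors. For $\alpha<3$, part (ii) uses rare large curves, so higher moment conditions might permit a faster rate for the mean.

## 6. Proofs

Put $\rho_\eta(u)=\min\{\eta u^2,|u|\}$. This function is 2-Lipschitz and increasing in $|u|$, and

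$$\rho_\eta(u+v)\le4\rho_\eta(u)+4\rho_\eta(v),\qquad|u|\le\rho_\eta(u)+1/\eta.\tag{6.1}$$

*Properties of the sequential forecasts*

The first lemma holds for arbitrary probability spaces $(\Theta_k,\pi_k)$ and arbitrary $[0,1]$-valued predictors $h_{k,t}$, with $h_{0,t}=1$.

**Lemma 1.** *Fix the data, numbers $f_t\in[0,1]$, and probability measures $q_k$ on $\Theta_k$. Let $\mathbb E_q$ denote integration against their product, and let $\mathrm{KL}_k=\mathrm{KL}(q_k\|\pi_k)$. The forecasts of Step 2 satisfy*

$$\sum_{t=1}^n\langle r_t,J_{f_t}-\hat F_t\rangle_2\le\sum_{k=1}^K\frac{\mathrm{KL}_k+\mathrm{KL}_{k-1}}{\eta_k}+2\sum_{k,t}\mathbb E_q\rho_{\eta_k}(h_{k,t}-h_{k-1,t})+\sum_t\mathbb E_q|h_{K,t}-f_t|.\tag{6.2}$$

**Proof.** Fix $k$, and write $\eta=\eta_k$ and $\Gamma_t=\langle r_t,D_{k,t}\rangle_2$. Since $|r_t|\le1$ and $\int|J_u-J_v|=|u-v|$, we have $|\eta\Gamma_t|\le1/2$. By the definition of the weights,

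$$\log\int W_{k,n}\,d(\pi_k\otimes\pi_{k-1})=\sum_t\log\Big(1+\eta\int\Gamma_t\,dp_{k,t}\Big)\le\eta\sum_t\int\Gamma_t\,dp_{k,t}.$$

By the variational formula for relative entropy, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the left side is at least

$$\sum_t\mathbb E_q(\eta\Gamma_t-\eta^2\Gamma_t^2)-\mathrm{KL}_k-\mathrm{KL}_{k-1}.$$

Whether the indicator in $D_{k,t}$ is one or zero,

$$\langle r_t,J_{h_{k,t}}-J_{h_{k-1,t}}\rangle_2\le\Gamma_t-\eta\Gamma_t^2+2\rho_\eta(h_{k,t}-h_{k-1,t}).$$

Combine these inequalities and sum over $k$. As $J_1=0$ almost everywhere, the sum telescopes. Thus $\sum_t\langle r_t,\mathbb E_qJ_{h_{K,t}}-\tilde F_t\rangle_2$ is at most the first two terms on the right of (6.2).

Since $J_{G(Y_t)}\in\mathcal C$, the projection inequality gives $\langle r_t,\tilde F_t-\hat F_t\rangle_2\le0$. Finally, $\langle r_t,J_{f_t}-J_{h_{K,t}}\rangle_2\le|f_t-h_{K,t}|$. □

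Suppose that $f_t$ is a function of $Y_{t-1}$ and of an auxiliary variable $\omega$, independent of the process. Let $F_t=\mathbb E_\omega J_{f_t}$. By convexity, $\ell_t(\hat F_t)-\ell_t(F_t)\le2\langle r_t,F_t-\hat F_t\rangle_2$. Averaging (6.2) over $\omega$ gives

$$\mathbb E\sum_t\{\ell_t(\hat F_t)-\ell_t(F_t)\}\le2\,\mathbb E[\text{right side of (6.2)}].\tag{6.3}$$

Lemma 1 holds pathwise, so the $q_k$ may depend on $\omega$ and on the whole sample.

**Lemma 2.** *Let $\hat F_t$ be any sequential forecasts, and let $\bar F_n$ be their average as in Step 5. Let each $F_t$ be a function of $Y_0,\dots,Y_{t-1}$ and of variables independent of the process. Then*

$$R_n(\bar F_n)\le\frac1n\sum_t\mathbb E\|F_t-F_t^*\|_2^2+\frac1n\mathbb E\sum_t\{\ell_t(\hat F_t)-\ell_t(F_t)\}.$$

*The same holds for mean forecasts under squared loss.*

**Proof.** Convexity and stationarity give $R_n(\bar F_n)\le n^{-1}\sum_t\mathbb E\|\hat F_t-F_t^*\|_2^2$. For $F=\hat F_t$ or $F=F_t$, conditioning gives $\mathbb E\ell_t(F)=\mathbb E\ell_t(F_t^*)+\mathbb E\|F-F^*_t\|_2^2$. Subtract the two identities. The argument for means is identical. □

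*Approximation by the point predictors*

Condition 1 with $\alpha>3$ implies the same condition with $\alpha=3$. For Theorem 1 we may therefore assume $\alpha\le3$. Define

$$|y|_d^2=\sum_sw_s\langle y,\varphi_s\rangle^2,\qquad w_s=\min\{1,(s/d)^\alpha\}.$$

Condition 1 gives $\mathbb E|Y_t|_d^2\lesssim d^{1-\alpha}$ and $\mathbb E\|Y_t\|^2\lesssim1$. Take $\Phi$ independent of the process, and write $f_t=G(\Phi(Y_{t-1}))$ and $b=b(\Phi)$.

**Lemma 3.** *For each $0\le k\le K$ there is $\theta_k(\Phi)\in\Theta_k$, a function of $\Phi$ and the sample, with two properties. The prediction $h^*_{k,t}=h_{k,t}(\theta_k(\Phi))$ depends only on $\Phi$ and $Y_0,\dots,Y_{t-1}$. For every $\eta>0$,*

$$\sum_{t=1}^n\mathbb E\rho_\eta(h^*_{k,t}-f_t)\lesssim\eta nd_k^{1-\alpha}+d_k+nb.$$

**Proof.** The case $k=0$ is trivial. Let $k\ge1$ and $d=d_k$.

*Choice of the predictor.* Apply Lemma 4 of Section 6.1 to $Y_0,\dots,Y_n$. It gives a set $S^\circ$ with $|S^\circ|\le3d$, and subspaces $\mathcal E_t$ determined by $Y_0,\dots,Y_{t-1}$. Take $S=S^\circ\setminus\{n\}$, and let $(u_j)$ be the corresponding Gram–Schmidt vectors. Let $U_{js}$, $M_{js}$ and $\beta_j$ be the points of $\Lambda$ nearest to

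$$\langle u_j,\varphi_s\rangle,\qquad\langle u_j,A\varphi_s\rangle,\qquad\langle u_j,B\rangle,$$

with unused entries set to zero. Take $\tau_s=Q\circ T_s$ on $\mathcal Z$. At time $t$, only the $u_j$ that span $\mathcal E_t$ are used. This proves the first property.

*Error in the input.* Fix $t$. Write $x=Y_{t-1}$, and let $\Pi$ be the projection onto $\mathcal E_t$. Whether or not $t-1\in S$, we have $\|x-\Pi x\|\le e|x|_d$. The rounding error in $U$ has Frobenius norm at most $1/n$. Hence the vector $z=(z_s)_{s\le d}$ satisfies

$$\|z\|\le2\|x\|,\qquad\|z-(\langle x,\varphi_s\rangle)_{s\le d}\|\le e|x|_d+\|x\|/n.$$

Put $v=\sum_{s\le d}\tau_s(Q(z_s))\varphi_s$, so that $\|v\|\le\|z\|$. For $|u|\le2n$, we have $|Q(u)-u|\le|u|/d+1/n$. On $\{\|x\|\le n\}$ it follows that

$$|\tau_s(Q(z_s))-T_s(z_s)|\le2|z_s|/d+2/n.$$

Also $\sum_{s>d}T_s(\langle x,\varphi_s\rangle)^2\le|x|_d^2$. Since $d\le\sqrt n$, we obtain

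$$\|v-T(x)\|\lesssim|x|_d+(1+\|x\|)/d\qquad\text{on }\{\|x\|\le n\}.\tag{6.4}$$

Let $\Omega$ be the event that $\|x\|\le n$, $\|B\|\le n$ and $\sum_{s\le d}\|A\varphi_s\|^2\le n^2$. Markov's inequality gives $\Pr(\Omega^c)\lesssim1/n$. On $\Omega$, the argument of $G$ in $h^*_{k,t}$ is within $(1+\|v\|)/n$ of $\Pi(Av+B)$. Therefore

$$|h^*_{k,t}-f_t|\le\xi_t+\min\{1,\operatorname{dist}(\Phi(x),\mathcal E_t)\},\tag{6.5}$$

where

$$\xi_t=\mathbb 1_{\Omega^c}+\mathbb 1\{\|x\|\le n\}\big\{\|A(v-T(x))\|+(1+2\|x\|)/n\big\}.$$

The vector $v-T(x)$ is a function of $T$ and the process. Condition 2 and (6.4) thus give

$$\mathbb E\xi_t^2\lesssim d^{1-\alpha}+d^{-2}\lesssim d^{1-\alpha}.$$

*Error in the output.* Let $\Psi_t(y)=\rho_\eta(\min\{1,\operatorname{dist}(y,\mathcal E_t)\})$. The function $\Psi_t/2$ belongs to $\mathcal G$ and is determined by $\mathcal F_{t-1}$. By the definitions of $b$ and $S^\circ$,

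$$\mathbb E\Psi_t(\Phi(x))\le\mathbb E\Psi_t(Y_t)+2b\le\Pr(t\in S^\circ)+e^2\eta\,\mathbb E|Y_t|_d^2+2b.$$

Apply (6.1) to (6.5) and sum over $t$, using $|S^\circ|\le3d$. □

*Upper bounds*

**Proof of Theorem 1.** We use two standard facts about exponential weighting (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2 and Section 3.3).

- For a convex loss with values in $[0,1]$, the regret against $N$ forecasters, at the rate in Step 3, is at most $(n\log N/2)^{1/2}$.
- For squared loss on $[0,1]$ at rate $1/2$, the regret against a forecaster of prior mass $p$ is at most $2\log(1/p)$.

*The distribution function.* Let $F_t=\mathbb E_\Phi J_{f_t}$. Kantorovich duality on $[0,1]$ gives

$$\mathbb E\|F_t-F_t^*\|_2^2\le\mathbb E\int|F_t-F_t^*|\le b.$$

Consider a grid value $a$ in Step 3 with $\alpha\le a\le\alpha+1/\log n$. Its rates $\eta_k$ are within constant factors of $d_k^{(1+\alpha)/2}n^{-1/2}\log n$.

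Apply (6.3) with $q_k$ the point mass at $\theta_k(\Phi)$. Use (3.1) for the first sum in (6.2), and Lemma 3 with (6.1) for the other two. In the last sum, take $\eta=d_K^{(\alpha-1)/2}$. The expected regret against $(F_t)$ is then at most a constant times

$$\sum_{k=1}^K\Big\{\frac{d_k^2\log^2n}{\eta_k}+\eta_knd_k^{1-\alpha}+d_k+nb\Big\}+nd_K^{(1-\alpha)/2}.$$

Each of the first two terms in braces is

$$\lesssim\sqrt n\,d_k^{(3-\alpha)/2}\log n\le n^{1-(\alpha-1)/4}\log n.$$

Moreover, $K\lesssim\log n$ and $\sqrt n/2<d_K\le\sqrt n$. The expected regret is therefore $\lesssim n^{1-(\alpha-1)/4}\log^2n+nb\log n$. Step 3 adds $O(\sqrt n\log n)$, and Lemma 2 gives the first bound.

*The mean.* Choose $\kappa$ so that $d_\kappa\le n^{1/(\alpha+1)}<2d_\kappa$. Take independent copies $\Phi_{k,j}$ of $\Phi$, and form the list with pairs $(\theta_k(\Phi_{k,j}),\theta_{k-1}(\Phi_{k,j}))$. Let $\tilde m_t$ be its prediction (3.2). By Lemma 3, $\tilde m_t$ depends only on these copies and on $Y_0,\dots,Y_{t-1}$. Given the process, it has mean $\mathbb E_\Phi h^*_{\kappa,t}$, and variance at most

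$$\sum_{k\le\kappa}4^{k-\kappa}\,\mathbb E_\Phi(h^*_{k,t}-h^*_{k-1,t})^2.$$

Lemma 3 with $\eta=1$ gives

$$\frac1n\sum_t\mathbb E(h^*_{k,t}-f_t)^2\lesssim d_k^{1-\alpha}+d_k/n+b.$$

Also $\mathbb E(\mathbb E_\Phi f_t-m_t^*)^2\le b$, and $4^{k-\kappa}d_k^{1-\alpha}=d_k^{3-\alpha}/d_\kappa^2\le d_\kappa^{1-\alpha}$. Hence

$$\frac1n\sum_t\mathbb E(\tilde m_t-m_t^*)^2\lesssim\kappa d_\kappa^{1-\alpha}+d_\kappa/n+b,$$

and clipping can only reduce the error. By (3.1), the regret of Step 4 against any list of depth $\kappa$ is $\lesssim d_\kappa^2\log^3n$. Lemma 2 and the choice of $\kappa$ finish the proof. □

**Proof of Theorem 2.** Use Steps 2 and 5 with different point predictors. Identify $\mathcal H\times\mathbb R$ with $\ell_2$, and put $x_t=(Y_{t-1},1)$ and $\omega=(a,c)$. For $1\le k\le K=\lceil\log_2n\rceil$, take

$$\sigma_k=2^{1-k},\qquad\Theta_k=\mathbb R^{\mathbb N},\qquad\pi_k=N(0,\sigma_k^2)^{\otimes\mathbb N},\qquad\eta_k=\sigma_k^{-2}n^{-1/2}.$$

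Set $h_{k,t}(\theta)=g(\sum_s\theta_sx_{t,s})$. The series converges $\pi_k$-almost surely.

Let $f_t=g(\langle\omega,x_t\rangle)$, and let $q_k$ be the translate of $\pi_k$ by $\omega$. Then

$$\mathrm{KL}_k=\frac{\|\omega\|^2}{2\sigma_k^2},\qquad\mathbb E_q(h_{k,t}-f_t)^2\le\sigma_k^2\|x_t\|^2.$$

Using also $|h_{0,t}-f_t|\le1$, each level contributes $O((1+L)\sqrt n)$ to (6.3). The last sum in (6.2) has expectation at most $n\sigma_K(1+L)^{1/2}\le2(1+L)^{1/2}$. Apply Lemma 2. □

**Proof of Corollary 1.** Let $\bar F^j$ be the estimator of Theorem 1 for $G=g(\langle\psi_j,\cdot\rangle)$. Fix a countable weakly dense family of laws on $\mathcal H$. By dominated convergence it is also $\Delta$-dense. Let $\hat P_n$ be its first member for which $\sum_j2^{-j}\|F_P^j-\bar F^j\|_2^2$ is within $1/n$ of the infimum. The triangle inequality gives

$$\mathbb E\Delta^2(\hat P_n,P_\Phi(Y_n,\cdot))\le4\sum_j2^{-j}R_n(\bar F^j)+2/n.\qquad\square$$

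*Lower bounds*

**Proof of Theorem 3.** We give two constructions, with local notation. Each uses orthogonal subspaces $\mathcal H_{\rm in}$ and $\mathcal H_{\rm out}$ of finite total dimension $D$. The vector $B$ lies in $\mathcal H_{\rm in}$. The operator $A$ is independent of $B$, maps $\mathcal H_{\rm in}$ into $\mathcal H_{\rm out}$, and vanishes on $\mathcal H_{\rm in}^\perp$. Then $Y_i=B_i+A_iB_{i-1}$ is a stationary solution of (1.1). Condition 1 holds with $L=1$ if each of its $D$ coordinates has second moment at most $D^{-\alpha}$.

**First construction: a mixture of parities.** Put

$$m=\lceil8\sqrt n\rceil,\qquad d=\lceil2\log_2(8m)\rceil,\qquad\delta=(d+1)^{-\alpha/2}/d.$$

Take orthonormal vectors $e_1,\dots,e_d,\psi$. The parameter is a tuple $\mathbf S=(S_1,\dots,S_m)$ of subsets of $\{1,\dots,d\}$. With $\xi$ uniform on $\{0,1\}^d$ and $I$ uniform on $\{1,\dots,m\}$, let

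$$B=\delta\sqrt d\sum_j\xi_je_j,\qquad Ax=d^{-1/2}\sum_{j\in S_I}\langle x,e_j\rangle\,\psi.$$

Then $\|A\|\le1$, and $\langle Y_i,\psi\rangle=\delta N_i$ with $N_i=\sum_{j\in S_{I_i}}\xi_{i-1,j}$. Every coordinate is bounded by $\delta d=(d+1)^{-\alpha/2}$, and $\|B\|\le1$. The chain is therefore in $\mathcal M_0(\alpha)$.

The data are a function of $X=(\xi_{i-1},N_i)_{i=1}^n$ and of the independent variable $\xi_n$. Define

$$\mu(\xi)=\mathbb E\{(-1)^{N_{n+1}}\mid\xi_n=\xi\}=\frac1m\sum_{u=1}^m(-1)^{\sum_{j\in S_u}\xi_j}.$$

Give $S_1,\dots,S_m$ independent uniform priors. We claim that every function $\hat\mu$ computed from $X$ satisfies

$$\mathbb E\{\hat\mu(\xi_n)-\mu(\xi_n)\}^2\ge\frac1{32m}.\tag{6.6}$$

Given $\xi_{i-1}$, the law of $N_i$ is the empirical law of $m$ i.i.d. draws from a law $\bar p$ on $d+1$ points. Its expected $\chi^2$ divergence from $\bar p$ is at most $d/m$. Hence the mutual information between $\mathbf S$ and $X$ is at most $nd/m$.

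The Walsh coefficient of $\mu$ at a set equals the multiplicity of that set in $\mathbf S$, divided by $m$. Let $\mathcal L$ be the collection of sets at which the coefficient of $\hat\mu$ is at least $1/(2m)$. Suppose that the squared $L_2$ distance between $\hat\mu$ and $\mu$ is at most $1/(16m)$. By Parseval's identity, each false member of $\mathcal L$ costs at least $1/(4m^2)$, and so does each index $u$ with $S_u\notin\mathcal L$. Thus the event

$$\mathcal A=\{|\mathcal L|\le2m,\ \text{and }S_u\in\mathcal L\text{ for at least }m/2\text{ indices }u\}$$

occurs. If $\mathbf S$ were independent of $X$, this event would have probability at most $2^m(2m2^{-d})^{m/2}\le2^{-dm/4}$. Data processing for relative entropy gives

$$\Pr(\mathcal A)\le\frac{nd/m+\log2}{(dm/4)\log2}\le\frac12,$$

which proves (6.6).

For part (iii), $G(Y_{n+1})=\delta N_{n+1}$, and

$$\mu(\xi_n)=(-1)^d+\frac2\delta\sum_{\nu=0}^{d-1}(-1)^\nu\int_{\nu\delta}^{(\nu+1)\delta}F^*_{n+1}(y)\,dy.$$

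Replacing $F^*_{n+1}$ by $\hat F$ gives an estimator of $\mu(\xi_n)$ with squared error at most $(4d/\delta)\|\hat F-F^*_{n+1}\|_2^2$. By (6.6), the average risk is at least $\delta/(128dm)$. This proves (iii), and also (i) for $\alpha\ge3$.

For (ii) with $\alpha\ge3$, use a different vector $\psi=\psi_d$ for each $d$, with all the $\psi_d$ and $e_j$ orthonormal. Write $\delta_d$ for $\delta$, and set

$$G(y)=\sup_d\operatorname{dist}(\langle\psi_d,y\rangle,2\delta_d\mathbb Z).$$

Then $G\in\mathcal G$, and $m^*_{n+1}=\delta\{1-\mu(\xi_n)\}/2$. By (6.6), the average risk is at least $\delta^2/(128m)$, as required.

**Second construction: secret sharing.** Fix an integer $k\ge1$. Put $q=6\cdot2^k$ and $\tau=q(4kq)^{-\alpha}$. Choose $p,\beta\in(0,1]$ with $p\beta^2=\tau$.

*A code.* There are unit vectors $c(w)\in\{\pm q^{-1/2}\}^q$, indexed by the binary words $w$ of length $2^{k-1}=q/12$, such that

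$$|\langle c(w),c(w')\rangle|\le1/2\qquad(w\ne w').$$

Indeed, by Hoeffding's inequality, independent random signs fail with probability at most $4^{q/12}e^{-q/8}<1$.

*The input.* Let $\mathcal H_{\rm in}$ have orthonormal basis $e_{l,r,a}$, for $l\le q$, $r\le k$ and $a\in\{0,1\}$. Let $\mathcal H_{\rm out}$ be an orthogonal sum of $2k$ copies of $\mathbb R^q$, indexed by $(r,a)$. Thus $D=4kq$.

A *state* is a pair $(l,j)$ with $l\le q$ and $j\in\{0,1\}^k$. There are $N=q^2/6$ states. With probability $1-p$, set $B=0$. Otherwise, draw a uniform state and set

$$B=x(l,j):=\beta\sum_{r=1}^ke_{l,r,j_r}.$$

*The operator.* The parameter assigns a bit $\theta(l,j)$ to each state. To draw $A$, proceed as follows.

1. Independently for each state, draw bits $s_1(l,j),\dots,s_k(l,j)$, uniformly subject to their sum modulo 2 being $\theta(l,j)$. These are the *shares* of that state.
2. Form the words $w_{l,r,a}=(s_r(l,j'))_{j':\,j'_r=a}$, in lexicographic order.
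3. Let $Ae_{l,r,a}$ be the vector $\pm c(w_{l,r,a})$, placed in block $(r,a)$, with independent fair signs.

The signs give $\mathbb E\|Ax\|^2\le\|x\|^2$. Every coordinate of $Y_i$ has second moment at most $p\beta^2/q=D^{-\alpha}$, and $\mathbb E\|B\|^2=k\tau\le1$. The chain is therefore in $\mathcal M_0(\alpha)$.

*What one curve reveals.* The vector $Ax(l,j)$ is a function of $j$, the signs, and the words $w_{l,r,j_r}$ for $r\le k$. These words contain all $k$ shares of $(l,j)$. For $j'\ne j$, they contain only those shares of $(l,j')$ with $j'_r=j_r$, which form a proper subset. A proper subset of the shares is uniformly distributed, whatever the secret bit. Consequently,

$$\text{the law of }Ax(l,j)\text{ depends on }\theta\text{ only through }\theta(l,j).\tag{6.7}$$

*The functional.* For $a\in\{0,1\}$, let $O_a$ be the set of all possible values of $Ax(l,j)$, over all parameters and states with $\theta(l,j)=a$. The bit $\theta(l,j)$ is determined by $j$ and the $k$ words. Two outputs with different $j$ occupy different sets of blocks. Two outputs with the same $j$ and different words differ in some block by $\beta\|c(w)\pm c(w')\|\ge\beta$. Hence $\operatorname{dist}(O_0,O_1)\ge\beta$.

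With $\Pi$ the projection onto $\mathcal H_{\rm out}$, set

$$G_k(y)=\{\beta-\operatorname{dist}(\Pi y,O_1)\}_+.$$

Then $G_k\in\mathcal G$. If $B_n=x(l,j)$, then $G_k(Y_{n+1})=\beta\theta(l,j)$. Also $G_k(y)=0$ whenever $\Pi y=0$, because the elements of $O_1$ have norm $\beta\sqrt k$.

Below, $p$ and $\beta$ will be functions of $k$ alone. Place the constructions for different $k$ in orthogonal subspaces, and let $G=\sup_kG_k$. Then $G\in\mathcal G$ does not depend on $n$, and it equals $G_k$ along the $k$th chain.

*The risk.* Give the bits $\theta(l,j)$ independent fair priors, and reveal $B_0,\dots,B_n$ to the statistician. Suppose that $np\le N/2$. With probability at least $p(1-np/N)\ge p/2$, the vector $B_n$ encodes a state that does not occur among $B_0,\dots,B_{n-1}$. On this event, (6.7) shows that the bit of that state is still fair given the data. If $\vartheta$ denotes this bit, then $F^*_{n+1}=J_{\beta\vartheta}$ and $m^*_{n+1}=\beta\vartheta$. Averaging over the prior, every estimator satisfies

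$$R_n\ge p\beta/8,\qquad R_n'\ge p\beta^2/8.$$

For (i) with $\alpha<3$, take $p=1$, $\beta=\sqrt\tau$, and the least $k$ with $q^2\ge12n$. Then $np\le N/2$, and

$$p\beta\gtrsim n^{-(\alpha-1)/4}(\log n)^{-\alpha/2}.$$

For (ii) with $\alpha<3$, take $\beta=1$, $p=\tau$, and the least $k$ with $q^{\alpha+1}\ge12n$. Then $np\le nq^{1-\alpha}\le N/2$, and

$$p\beta^2\gtrsim n^{-(\alpha-1)/(\alpha+1)}(\log n)^{-\alpha}.$$

This completes the proof. □

### 6.1. Supplementary lemma

**Lemma 4.** *Let $\alpha\le3$ and $y_0,\dots,y_n\in\mathcal H$. Define $S^\circ$ recursively. Put $\mathcal E_t=\operatorname{span}\{y_j:j\in S^\circ,\ j<t\}$, and include $t$ in $S^\circ$ if and only if $\operatorname{dist}(y_t,\mathcal E_t)>e|y_t|_d$. Then $|S^\circ|\le3d$.*

**Proof.** Let $z_1,\dots,z_m$ be the selected vectors, rescaled so that $|z_j|_d=1$. Let $\Sigma$ be their Gram matrix. Its determinant is the product of the successive squared distances to the preceding spans, so $\det\Sigma\ge e^{2m}$.

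Put $a_s=\sum_j\langle z_j,\varphi_s\rangle^2$, so that $\sum_sw_sa_s=m$. Sylvester's identity and Hadamard's inequality, applied to finitely many coordinates and followed by a limit, give $\det(I+\Sigma)\le\prod_s(1+a_s)$. Since $w_s\le1$, we have $1+a_s\le w_s^{-1}e^{w_sa_s}$. Hence

$$e^{2m}\le\det(I+\Sigma)\le e^m\prod_{s\le d}(d/s)^\alpha=e^m(d^d/d!)^\alpha\le e^{m+\alpha d}.$$

Thus $m\le\alpha d\le3d$. □
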